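# Unbiased Training of Normalization Layers with Running Statistics on Ergodic Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that sees one sample at a time has no minibatch to normalize over, and the usual substitute is a moving average of past activations. We ask whether such a network can be trained to stationarity at a fixed momentum $1-\kappa$ and at about the cost of back-propagation. For fixed $\kappa$ the running statistics do not converge to population values. We study them as the memory of a recurrent network, through their random fixed point and a Poisson equation.

We first prove that every backward rule that acts inside the layer and has fading memory fails on a data set with two points. This class includes Online Normalization, which was proposed as an unbiased method. We then compute exactly the part of the gradient that a running backward average misses. For a network with $D$ normalization layers, this part can be recovered by replaying $D$ stored samples once every $1/\kappa$ steps on average. The resulting algorithm is unbiased in stationarity at every momentum. For learning rates up to a constant multiple of $\kappa$, it satisfies the classical nonconvex bound for stochastic gradient descent, with constants independent of $\kappa$ and for Markovian data.

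## 1 Introduction

Normalization layers are a standard component of deep networks. Batch normalization [2] uses minibatch statistics during training and moving averages at inference. When samples arrive one at a time, it is natural to use the moving averages during training as well. Ioffe [3] raises this possibility and explains the obstacle: if the averages are treated as constants in the backward pass, the gradient step and the normalization work against each other.

Several methods therefore modify the backward pass [3, 4, 5, 6]. Among them, Online Normalization [5] is presented as an unbiased way to compute the gradient. To our knowledge, none of these methods has been shown to converge at a constant momentum, which is how they are used. In this article we show that no method of this kind can converge in general, and we construct one of nearly the same cost that does.

Consider one channel with pre-activation $x_t$ at step $t$. The forward pass is

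$$
y_t=\frac{x_t-\mu_{t-1}}{\sigma_{t-1}},\qquad
\mu_t=(1-\kappa)\mu_{t-1}+\kappa\,\mathrm{av}(x_t),\qquad
\nu_t=(1-\kappa)\nu_{t-1}+\kappa\,\mathrm{av}(x_t^2), \tag{1.1}
$$

where

- $\mathrm{av}$ averages over the spatial positions of the channel (there may be only one),
- $\sigma_t^2=\nu_t-\mu_t^2+\epsilon$ is the running variance, with a stabilizer $\epsilon>0$, and
- $\kappa\in(0,1]$ is the averaging weight.

Collect the statistics of all channels in a vector $m_t$, and write $\theta_t$ for the weights and $Z_t$ for the sample. The whole network then takes the form

$$
m_t=(1-\kappa)m_{t-1}+\kappa f(\theta_t,m_{t-1},Z_t),\qquad \text{loss at step } t=\ell(\theta_t,m_{t-1},Z_t). \tag{1.2}
$$

If $\kappa$ tends to zero with the learning rate, (1.2) is an Euler scheme and $m_t$ approaches the population statistics. The existing theory works in this regime. Lian and Liu [7] prove convergence for independent data and vanishing $\kappa$. Single-timescale analyses of nested optimization [8, 9] give a mean squared gradient of order $T^{-1/2}$ after $T$ steps when $\kappa\asymp T^{-1/2}$. For fixed $\kappa$, bounds of this type leave an error of order $\kappa$.

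For fixed $\kappa$, the increments of $m_t$ stay of constant size while those of $\theta_t$ vanish. Lam, Sirignano and Spiliopoulos [1] face the same situation for the hidden layer of a recurrent neural network (RNN). They show by contraction that the memory has a *random* fixed point, and they average over it with a Poisson equation. We take this idea from them: (1.2) is an RNN, and treating the statistics as constants is back-propagation truncated after one step. In the wide limit of [1], truncation still gives a descent direction. Here it does not, and the fixed point lets us compute what is lost. We obtain three results.

1. Every backward rule that is local to the layer and has fading memory can stay away from all stationary points (Theorem 3.4).
2. A running backward average, corrected by an occasional replay of $D$ samples, is exactly unbiased in stationarity (Theorem 3.5). It uses $1+\kappa D$ network passes per sample on average.
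3. This algorithm has mean squared gradient $O(T^{-1/2}+(\kappa T)^{-1})$, with constants independent of $\kappa$ (Theorem 3.6 and Corollary 3.7).

General methods for RNNs also give unbiased gradients for (1.2), at a higher price. Real-time recurrent learning [10], whose convergence is studied in [11, 12], stores a parameter-sized vector for every statistic. Randomized truncation [13] needs windows comparable with the memory length $1/\kappa$. Rank-one estimators [14] have a variance that grows with the number of statistics. Moreover, general bounds for stochastic approximation with Markovian noise [18] deteriorate with the mixing time, which here is of order $1/\kappa$.

Some of our ingredients are known. The backward average is a running form of recurrent back-propagation [16] and is close to the rules in [4, 5, 6]. Sampling paths in a computational graph appears in [15]. The Poisson equation is a classical tool of stochastic approximation [17]. The use of a rare sample to defeat a moving average follows the counterexample to Adam in [19].

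Section 2 gives the assumptions and the algorithm, and Section 3 states the results. Section 4 studies the running statistics and proves unbiasedness. Section 5 proves convergence, and Section 6 proves the negative result. Appendix A contains an elementary recursive inequality.

## 2 Assumptions, Data, and Model Architecture

We write $|\cdot|$ for the Euclidean norm and the associated operator norm. Fix $C_0\ge1$ and $\rho\in(0,1)$. The constants $C,c>0$ may change from line to line and depend only on $C_0$ and $\rho$. In particular, **they do not depend on $\kappa$**.

### 2.1 Data generation

**Assumption 2.1.** The sequence $(Z_t)_{t\ge0}$ is a Markov chain on a Polish space, with kernel $P$ and invariant law $\pi$, and $\sup_z\|P^t(z,\cdot)-\pi\|_{TV}\le C_0\rho^t$.

The variable $Z_t$ contains the input and the target, and it may have unobserved components. Independent samples are a special case.

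### 2.2 The normalized network

**Assumption 2.2.** The statistics lie in a compact convex set $\mathcal M$ of diameter at most $C_0$, and $f$ takes values in $\mathcal M$. The maps $f$ and $\ell$ are measurable, and for every $z$:

1. they are differentiable in $(\theta,m)$, and their derivatives are bounded by $C_0$ and $C_0$-Lipschitz;
2. $\ell\ge0$ and $\ell(0,m,z)\le C_0$;
3. $|\partial_mf|\le\rho$.

We say that the model has **depth $D$** if every product of $D$ matrices $\partial_mf$, evaluated at arbitrary arguments, is zero.

**Example 2.3 (Networks with $D$ normalization layers).** Take a feedforward network, possibly with convolutions and skip connections, with $C^2$ activations, a nonnegative $C^2$ loss and data in a compact set. Pass its weights through a bounded clipping map with bounded first and second derivatives. Corollary 3.7 also treats unclipped weights.

By induction on $l$, the inputs of the $l$-th normalization layer are bounded by some $M_l\ge1$. Its statistics then stay in the convex set $\{\mu^2\le\nu\le M_l^2\}$. This gives $\mathcal M$ and conditions 1 and 2.

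The input of layer $l$ depends only on the statistics of earlier layers. Hence $\partial_mf$ is strictly block lower triangular with $D$ blocks, and the model has depth $D$. Multiplying the statistics of layer $l$ by $\tau^l$ multiplies block $(l,k)$ by $\tau^{l-k}$, so condition 3 holds for small $\tau$. This rescaling is used only in the analysis: the weight updates below are invariant under invertible linear changes of the coordinates of $m$.

Thus no smallness condition is imposed on the weights. Assumptions 2.1 and 2.2 are in force throughout.

### 2.3 Training the parameters

Let $A_t=\partial_mf$, $B_t=\partial_\theta f$, $a_t=\nabla_m\ell$ and $b_t=\nabla_\theta\ell$, all evaluated at $(\theta_t,m_{t-1},Z_t)$.

The algorithm keeps a stack $S=(z^{[i]},m^{[i]})_{i=1}^R$ of $R\ge0$ past samples and the statistics they saw, newest first. Define

$$
\hat J(\theta,S)=\sum_{i=1}^R A^{[1]}\cdots A^{[i-1]}B^{[i]}, \tag{2.1}
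$$

where $A^{[i]}$ and $B^{[i]}$ are $\partial_mf$ and $\partial_\theta f$ at $(\theta,m^{[i]},z^{[i]})$. The coins $I_t$ below are independent Bernoulli$(\kappa)$ variables, independent of the data. The learning rates $\eta_t$ are deterministic.

> **Algorithm 1 (Running normalization with replay).**
> Choose $\theta_1$ and $m_0\in\mathcal M$. Set $\lambda_0=w_0=0$ and fill $S_0$ with copies of $(Z_0,m_0)$. For $t=1,2,\dots$:
>
> 1. *Forward pass.* Compute $m_t$ by (1.2).
> 2. *Backward pass.* Set
> $$g_t=b_t+B_t^\top\lambda_{t-1},\qquad \lambda_t=(1-\kappa)\lambda_{t-1}+\kappa(a_t+A_t^\top\lambda_{t-1}),$$
> and write $\lambda_{t-1/2}=(\lambda_{t-1}+\lambda_t)/2$.
> 3. *Replay.* If $I_t=0$, set $q_t=0$, $w_t=w_{t-1}$ and $S_t=S_{t-1}$. If $I_t=1$, set
> $$q_t=\frac2\kappa\,\hat J(\theta_t,S_{t-1})^\top(\lambda_{t-1/2}-w_{t-1}),\qquad w_t=\lambda_{t-1/2},$$
> then push $(Z_t,m_{t-1})$ onto the stack and discard its oldest entry.
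> 4. *Update.* Set $G_t=g_t+q_t$ and $\theta_{t+1}=\theta_t-\eta_tG_t$.

Step 2 is one back-propagation of the scalar $\ell+\langle\lambda_{t-1},f\rangle$. A pass through the $i$-th stored sample gives both $(B^{[i]})^\top v$ and $(A^{[i]})^\top v$ for a given vector $v$, so a replay takes $R$ passes. The expected cost is therefore $1+\kappa R$ passes per sample. For $R=50$ and $\kappa=10^{-3}$, the overhead is five percent. Apart from the weights, the algorithm retains $R$ samples and $R+3$ vectors of the size of $m$.

We write $h_t=(m_t,\lambda_t)$ and call $H_t=(Z_t,h_t,w_t,S_t)$ the **memory state**. Put $C_1=C_0/(1-\rho)$. Our results hold from any initial memory state with statistics in $\mathcal M$ and $|\lambda_0|,|w_0|\le C_1$. The constants do not depend on $R$.

**Lemma 2.4 (A priori bounds).** We have $|\lambda_t|,|w_t|,|\hat J|\le C_1$ and $|G_t|\le C(1+I_t/\kappa)$. Moreover,

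$$
|\hat J(\theta,S)-\hat J(\tilde\theta,\tilde S)|\le C|\theta-\tilde\theta|+C\,\Sigma(S,\tilde S),
$$

where

$$
\Sigma(S,\tilde S)=\sum_{i=1}^R\rho^{i-1}\Big(\mathbf 1\{z^{[i]}\ne\tilde z^{[i]}\}+|m^{[i]}-\tilde m^{[i]}|\Big)\le C .
$$

*Proof.* The first bounds follow from $C_0+\rho C_1=C_1$. For the last, write $\hat J=B^{[1]}+A^{[1]}(B^{[2]}+A^{[2]}(\cdots))$ and change one level at a time. A change at level $i$ is multiplied by $i-1$ matrices of norm at most $\rho$. ∎

## 3 Main Results

Section 3.1 identifies the objective. Section 3.2 shows that local rules fail to optimize it, and Section 3.3 gives the guarantees for Algorithm 1.

### 3.1 Dynamics of the running statistics

**Proposition 3.1.** Fix $\theta$ and let $(Z_t)_{t\in\mathbb Z}$ be stationary. The recursion (1.2) with $\theta_t\equiv\theta$ has a unique two-sided solution $(m_t^\theta)$ in $\mathcal M$. The equation $m=\int f(\theta,m,z)\,\pi(dz)$ has a unique solution $m^*(\theta)$. The functions

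$$
L_\kappa(\theta)=\mathbb E\,\ell(\theta,m^\theta_{t-1},Z_t),\qquad L_0(\theta)=\int\ell(\theta,m^*(\theta),z)\,\pi(dz)
$$

are differentiable. The gradient $\nabla L_\kappa$ is bounded by $C$ and $C$-Lipschitz, and $|\nabla L_\kappa-\nabla L_0|\le C\sqrt\kappa$.

*Proof.* See Section 4.2. ∎

The function $L_0$ is the loss of an ideal network that knows the population statistics. The function $L_\kappa$ is the stationary loss of the network that is actually run. For independent data it is also the expected test loss when a stationary snapshot of the running statistics is frozen for inference.

### 3.2 Local backward rules do not converge

A *local rule* receives the errors $y_t'=\partial\ell/\partial y_t$ at the output of the layer (1.1) and returns a signal $x_t'$. This signal is back-propagated through the current sample in place of $\partial\ell/\partial x_t$. The rule may be nonlinear or random, and it may use the entire history of the layer. We require only that the influence of old errors fades, and only on one family of well-conditioned inputs.

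**Definition 3.2.** Consider a channel with two positions and $(\mu_0,\nu_0)=(0,1)$. A local rule has *fading memory* if there is a summable sequence $\omega_k\ge0$ such that

$$
|x_t'|\le\sum_{k=0}^{t-1}\omega_k\,|y'_{t-k}| \tag{3.1}
$$

whenever all inputs have the form $(1+s,-1+s)$ with $0\le s\le0.3$.

**Example 3.3.** Treating the statistics as constants gives $x_t'=y_t'/\sigma_{t-1}$, which satisfies (3.1). So does differentiating through the statistics of the current sample, as in [3]. So does using moving averages of $\mathrm{av}(y')$ and $\mathrm{av}(y'y)$ in the backward formula of batch normalization, in the manner of [4, 6].

In our notation, the control process of Online Normalization [5], with backward weight $\kappa_b\in(0,1]$, is

$$
\begin{aligned}
\tilde x_t'&=y_t'-e^{y}_{t-1}y_t, & e^y_t&=e^y_{t-1}+\kappa_b\,\mathrm{av}(\tilde x'_ty_t),\\
x_t'&=\tilde x_t'/\sigma_{t-1}-e^1_{t-1}, & e^1_t&=e^1_{t-1}+\kappa_b\,\mathrm{av}(x_t'),
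\end{aligned}
$$

with $e_0^y=e_0^1=0$. On the inputs of Definition 3.2 we have $\sigma_t\ge1$ and $(1.09+\epsilon)^{-1}\le\mathrm{av}(y_t^2)\le1.09$. The two states follow linear recursions driven by the errors, with multipliers $1-\kappa_b\mathrm{av}(y_t^2)$ and $1-\kappa_b$. These are uniformly less than one in modulus, so (3.1) holds with exponentially decaying $\omega_k$.

**Theorem 3.4.** Fix $\kappa$, $\epsilon$ and any local rule with fading memory. There is a model of depth one satisfying Assumption 2.2, with a scalar parameter and independent data taking two values, for which the following holds. For every $\theta_1$ and all positive learning rates with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, stochastic gradient descent with this rule satisfies

$$
\liminf_{t\to\infty}|\nabla L(\theta_t)|\ \ge\ \frac12\sup_\theta|\nabla L(\theta)|\ >\ 0\qquad\text{almost surely},
$$

both for $L=L_\kappa$ and for $L=L_0$.

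*Proof.* See Section 6. ∎

As in [19], the problem and its smoothness constants are chosen after the momentum is fixed.

### 3.3 Replay removes the bias

A *frozen run* is Algorithm 1 with $\theta_t\equiv\theta$. It has a stationary version, constructed in Section 4.3. Let $\Gamma(\theta)$ be the mean of $G_t$ in that version, and define the bias

$$
\beta_R=\sup_\theta|\Gamma(\theta)-\nabla L_\kappa(\theta)|.
$$

**Theorem 3.5.** If the model has depth $D$ and $R\ge D$, then $\beta_R=0$ for every $\kappa\in(0,1]$. In general, $\beta_R\le C\rho^R$ and $\beta_0\le C\kappa$.

*Proof.* See Section 4.3. ∎

**Theorem 3.6.** There is $c_0>0$, depending only on $C_0$ and $\rho$, such that the following holds. If the learning rates are positive and nonincreasing and $\eta_1\le c_0\kappa$, then for every $T$,

$$
\sum_{t=1}^T\eta_t\,\mathbb E|\nabla L_\kappa(\theta_t)|^2\le C\Big(1+L_\kappa(\theta_1)+\sum_{t=1}^T\eta_t^2+\beta_R^2\sum_{t=1}^T\eta_t\Big). \tag{3.2}
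$$

*Proof.* See Section 5. ∎

With $\beta_R=0$, this is the usual inequality for stochastic gradient descent with independent unbiased gradients [20]. Neither the memory length $1/\kappa$ nor the factor $2/\kappa$ in the replay enters it. The reason is that $\lambda_t$ fluctuates only on the scale $\sqrt\kappa$. A replay therefore has size about $\kappa^{-1/2}$, and it occurs with probability $\kappa$.

**Corollary 3.7.** Let the model have depth $D$ and take $R=D$.

(i) With the constant learning rate $\min(c_0\kappa,T^{-1/2})$,

$$
\frac1T\sum_{t=1}^T\mathbb E|\nabla L_\kappa(\theta_t)|^2\le C\,(1+L_\kappa(\theta_1))\Big(\frac1{\sqrt T}+\frac1{\kappa T}\Big).
$$

(ii) If $\eta_t$ is nonincreasing, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\nabla L_\kappa(\theta_t)\to0$ almost surely. For the networks of Example 2.3 without clipping, the same holds on the event $\sup_t|\theta_t|<\infty$.

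*Proof.* See Section 5.4. ∎

**Remark 3.8 (The error without replay).** For $R=0$, (3.2) leaves an error of order $\kappa^2$ in the squared gradient, and this order is attained. Take $f=z\sin\theta$, $\ell=m^2/2$ and independent uniform signs $Z_t$. Then $L_\kappa=\frac{\kappa}{2(2-\kappa)}\sin^2\theta$, while $G_t=Z_t\lambda_{t-1}\cos\theta_t$ is a martingale difference bounded by one. If $\theta_1=\pi/4$ and $\sum\eta_t^2\le0.01$, then $\mathbb E(\theta_t-\pi/4)^2\le0.01$. Hence $\mathbb E|\nabla L_\kappa(\theta_t)|^2\ge\kappa^2/20$ for all $t$.

**Remark 3.9 (Leaky RNNs).** Theorem 3.6 does not require finite depth. It applies to any leaky RNN (1.2) satisfying Assumption 2.2. Taking $R=\lceil\log T/(4\log(1/\rho))\rceil$ gives the rate in Corollary 3.7(i). Thus $O(\log T)$ stored states suffice, however long the time constant $1/\kappa$ is.

**Remark 3.10 (Scope).** The guarantees concern stationarity, not global optimality, and they require smooth activations. The constant $C_0$ in Example 2.3 depends on the architecture and on $\epsilon$, and it can grow quickly with the depth. We do not claim that the restriction $\eta_1\le c_0\kappa$ is necessary.

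## 4 Proof of Dynamics of the Running Statistics

### 4.1 Contraction and concentration

Let $\mathcal H=\mathcal M\times\{v:|v|\le C_1\}$. For a unit vector $e$ in parameter space, define

$$
F(\theta,(m,\lambda),z)=\big(f,\ \nabla_m\ell+(\partial_mf)^\top\lambda\big),\qquad
F^e(\theta,(m,j),z)=\big(f,\ (\partial_\theta f)e+(\partial_mf)j\big).
$$

Both maps send $\mathcal H$ into itself. Their second components are $\rho$-Lipschitz in $\lambda$ or $j$, and $C$-Lipschitz in $(\theta,m)$. Put $\|(m,v)\|=|m|+c|v|$ for a fixed small $c$, and $\bar\rho=(1+\rho)/2$. Then

$$
\|F(\theta,h,z)-F(\tilde\theta,\tilde h,z)\|\le\bar\rho\,\|h-\tilde h\|+C|\theta-\tilde\theta|, \tag{4.1}
$$

and the same holds for $F^e$. Steps 1 and 2 of the algorithm read

$$
h_t=(1-\kappa)h_{t-1}+\kappa F(\theta_t,h_{t-1},Z_t). \tag{4.2}
$$

**Lemma 4.1.** The following statements hold for (4.2), and also with $F^e$ in place of $F$.

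(a) Two solutions driven by the same data satisfy
$$|h_t-\tilde h_t|\le Ce^{-c\kappa t}|h_0-\tilde h_0|+C\max_{s\le t}|\theta_s-\tilde\theta_s|.$$

(b) For fixed $\theta$ and two-sided data, there is a unique two-sided solution $h_t^\theta$ in $\mathcal H$. It is a function of $(Z_s)_{s\le t}$. The map $h\mapsto\int F(\theta,h,z)\pi(dz)$ has a unique fixed point $h^*(\theta)$. Both $h_t^\theta$ and $h^*(\theta)$ are $C$-Lipschitz in $\theta$.

(c) For fixed $\theta$ and any $h_0$ and $Z_0$,
$$\mathbb E|h_t-h^*|^2\le Ce^{-c\kappa t}|h_0-h^*|^2+C\kappa .$$
For stationary data, $\mathbb E|h_t^\theta-h^*|^2\le C\kappa$.

*Proof.* By (4.1),
$$\|h_t-\tilde h_t\|\le(1-\kappa(1-\bar\rho))\|h_{t-1}-\tilde h_{t-1}\|+C\kappa|\theta_t-\tilde\theta_t|,$$
which gives (a). By (a), solutions started at time $-k$ converge as $k\to\infty$, uniformly in $\theta$ and in the starting point. Together with the contraction principle, this gives (b).

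For (c), the function $\phi(z)=F(\theta,h^*,z)-h^*$ is bounded and has $\pi$-mean zero. Thus $|P^k\phi|\le C\rho^k$, and $|\mathbb E\langle\phi(Z_s),\phi(Z_{s'})\rangle|\le C\rho^{|s-s'|}$ for any initial law. It follows that

$$
u_t=\kappa\sum_{s=1}^t(1-\kappa)^{t-s}\phi(Z_s)\quad\text{satisfies}\quad \mathbb E|u_t|^2\le C\kappa^2\sum_{s=1}^t(1-\kappa)^{t-s}\le C\kappa .
$$

The remainder $v_t=h_t-h^*-u_t$ obeys

$$
\|v_t\|\le(1-\kappa)\|v_{t-1}\|+\kappa\bar\rho\,(\|v_{t-1}\|+\|u_{t-1}\|).
$$

Take $L^2$ norms and iterate. The stationary bound follows by sending the starting time to $-\infty$. ∎

### 4.2 Proof of Proposition 3.1

Existence and uniqueness of $m_t^\theta$ and $m^*$ follow by applying the contraction in Lemma 4.1 to the first component.

Start the recursion for $F^e$ at time $-k$ from $(m_0,0)$. Its second component is the derivative of its first in the direction $e$. Both converge uniformly in $\theta$ and $e$ as $k\to\infty$. Hence $m_t^\theta$ is differentiable, and $J_t=\partial_\theta m_t^\theta$ is the unique bounded two-sided solution of

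$$
J_t=(1-\kappa)J_{t-1}+\kappa(B_t+A_tJ_{t-1}). \tag{4.3}
$$

By Lemma 4.1(b), $J_t$ is bounded by $C_1$ and $C$-Lipschitz in $\theta$. Therefore

$$
\nabla L_\kappa(\theta)=\mathbb E\,[\,b_t+J_{t-1}^\top a_t\,] \tag{4.4}
$$

is bounded and Lipschitz, with constants independent of $\kappa$.

Let $A_*,B_*,a_*,b_*$ be the $\pi$-averages of the four derivatives at $(\theta,m^*)$. Differentiating the fixed point equation gives $\partial_\theta m^*=(\mathrm{Id}-A_*)^{-1}B_*=:J_*$, so $\nabla L_0=b_*+J_*^\top a_*$. The pair $(m^*,J_*e)$ is the fixed point of the averaged map $F^e$. Lemma 4.1(c) and (4.4) then give $|\langle\nabla L_\kappa-\nabla L_0,e\rangle|\le C\sqrt\kappa$ for every unit vector $e$. ∎

From now on, $h^*=(m^*,\lambda^*)$ refers to the map $F$. Write $g(\theta,h,z)=\nabla_\theta\ell+(\partial_\theta f)^\top\lambda$, so that $g_t=g(\theta_t,h_{t-1},Z_t)$. Since $\lambda^*=(\mathrm{Id}-A_*^\top)^{-1}a_*$, we have

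$$
\int g(\theta,h^*(\theta),z)\,\pi(dz)=\nabla L_0(\theta). \tag{4.5}
$$

### 4.3 The mean update at the random fixed point

Take two-sided stationary data and two-sided coins, and let $h_t=h_t^\theta$. Define $w_t$ and $S_t$ from the most recent times $s\le t$ with $I_s=1$, as in step 3. This is the stationary frozen run. In any frozen run, $(h_t)$ is independent of the coins.

*Proof of Theorem 3.5.* Define the bounded, mean-zero variable

$$
r_t=\frac{\lambda_t-\lambda_{t-1}}\kappa=a_t+A_t^\top\lambda_{t-1}-\lambda_{t-1}.
$$

**Step 1: the missing part of the gradient.** By (4.3),

$$
\begin{aligned}
\frac{J_t^\top\lambda_t-J_{t-1}^\top\lambda_{t-1}}\kappa
&=J_t^\top r_t+(B_t+A_tJ_{t-1}-J_{t-1})^\top\lambda_{t-1}\\
&=(J_{t-1}+J_t)^\top r_t+B_t^\top\lambda_{t-1}-J_{t-1}^\top a_t .
\end{aligned}
$$

The left side has mean zero by stationarity. With (4.4), we obtain the exact identity

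$$
\nabla L_\kappa(\theta)=\mathbb E\,g_t+\mathbb E\big[(J_{t-1}+J_t)^\top r_t\big]. \tag{4.6}
$$

**Step 2: the mean of the replay.** Write $\hat J_t=\hat J(\theta,S_t)$ and $Q_t=\frac2\kappa\hat J_t^\top(\lambda_t-w_t)$. We claim that

$$
q_t=(\hat J_{t-1}+\hat J_t)^\top r_t+Q_{t-1}-Q_t . \tag{4.7}
$$

If $I_t=0$, then $\hat J_t=\hat J_{t-1}$ and $Q_t-Q_{t-1}=2\hat J_t^\top r_t$, so both sides vanish. If $I_t=1$, then $\lambda_t-w_t=\kappa r_t/2$ and $Q_t=\hat J_t^\top r_t$. The right side is then
$$\frac2\kappa\hat J_{t-1}^\top\Big(\lambda_{t-1}+\frac{\kappa r_t}2-w_{t-1}\Big)=q_t .$$
This proves (4.7). By stationarity, $\mathbb Eq_t=\mathbb E[(\hat J_{t-1}+\hat J_t)^\top r_t]$.

**Step 3: the stack estimates the Jacobian.** Let $\hat J_t^\infty$ be (2.1) for the infinite stack, from which no entry is discarded. It is bounded and satisfies

$$
\hat J_t^\infty=(1-I_t)\hat J^\infty_{t-1}+I_t(B_t+A_t\hat J_{t-1}^\infty).
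$$

The coin $I_t$ is independent of the data and the earlier coins. The conditional expectation of $\hat J_t^\infty$ given all the data is therefore a bounded solution of (4.3), so it equals $J_t$. Since $r_t$ is a function of the data, Steps 1 and 2 give

$$
\Gamma(\theta)-\nabla L_\kappa(\theta)=\mathbb E\big[(\hat J_{t-1}-\hat J_{t-1}^\infty+\hat J_t-\hat J_t^\infty)^\top r_t\big].
$$

Every term of $\hat J_t^\infty-\hat J_t$ contains a product of at least $R$ matrices $\partial_mf$. This difference has norm at most $C_1\rho^R$, and it vanishes if the depth is at most $R$.

**Step 4: the case $R=0$.** We bound the last term of (4.6). Fix a unit vector $e$ and put $j_t=J_te$. Since $|j_t-j_{t-1}|\le C\kappa$ and $\mathbb Er_t=0$,

$$
\mathbb E\langle j_{t-1}+j_t,r_t\rangle=2\,\mathbb E\langle j_{t-1}-J_*e,\ r_t\rangle+O(\kappa).
$$

We have $r_t=\phi(Z_t)+O(|h_{t-1}-h^*|)$, where $\phi$ is the second component of $F(\theta,h^*,\cdot)-h^*$. The error term contributes $O(\kappa)$ by Cauchy–Schwarz and Lemma 4.1(c). Since $\phi$ has mean zero, telescoping $j_{t-1}$ shows that the main term equals

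$$
\mathbb E\langle j_{t-1},\phi(Z_t)\rangle=\sum_{k\ge1}\mathbb E\big\langle j_{t-k}-j_{t-k-1},\ P^k\phi(Z_{t-k})\big\rangle .
$$

Its absolute value is at most $C\kappa\sum_k\rho^k$. Hence $\beta_0\le C\kappa$. ∎

## 5 Proof of Convergence

We measure the distance of a memory state from its population value by

$$
d(\theta,H)=|h-h^*(\theta)|+|w-\lambda^*(\theta)|+\sqrt\kappa .
$$

Note that $\sqrt\kappa\le d\le C$. Keeping $d$ as a factor in each estimate is what makes the final bound uniform in $\kappa$. The proof has four steps.

1. Section 5.1 compares nearby runs and shows that $d$ relaxes to order $\sqrt\kappa$.
2. Section 5.2 solves the Poisson equation of the frozen run.
3. Section 5.3 bounds the motion of the weights over a block of order $1/\kappa$ steps.
4. Section 5.4 proves a descent inequality for each block and sums it.

We write $\mathbb E_{\theta,H}$ for expectation in the frozen run started from $H_0=H$.

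### 5.1 Stability of the memory state

Call two memory states **$\delta$-close** if their current and stored samples coincide and each of $h,w,m^{[1]},\dots,m^{[R]}$ differs by at most $\delta$.

**Lemma 5.1.**

(a) Consider two runs with the same data and coins. Suppose that $H_0$ and $\tilde H_0$ are $\delta$-close and that $\max_{s\le t}|\theta_s-\tilde\theta_s|\le\delta$. Then $H_t$ and $\tilde H_t$ are $C\delta$-close, and
$$|G_t-\tilde G_t|\le C(1+I_t/\kappa)\,\delta .$$

(b) We have $\mathbb E_{\theta,H}\,d(\theta,H_t)^2\le Ce^{-c\kappa t}d(\theta,H)^2+C\kappa$. In the stationary frozen run, $\mathbb E\,d(\theta,H_t)^2\le C\kappa$.

*Proof.* (a) Lemma 4.1(a) controls $h_s-\tilde h_s$ for all $s\le t$. The vector $w_t$ and the stored statistics are either initial values, or copies or averages of components of $(h_s)$ taken at the same times in both runs. The bound on $G_t$ then follows from Lemma 2.4.

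(b) Lemma 4.1(c) controls $h_t$. By independence of $I_t$,

$$
\mathbb E|w_t-\lambda^*|^2=(1-\kappa)\,\mathbb E|w_{t-1}-\lambda^*|^2+\kappa\,\mathbb E|\lambda_{t-1/2}-\lambda^*|^2 .
$$

The last expectation is at most $Ce^{-c\kappa t}d(\theta,H)^2+C\kappa$. Apply Lemma A.1 to the positive part of $\mathbb E|w_t-\lambda^*|^2-C\kappa$. In stationarity, the same identity gives $\mathbb E|w_t-\lambda^*|^2\le C\kappa$. ∎

### 5.2 The Poisson equation

**Lemma 5.2.** For $t\ge1$,

$$
|\mathbb E_{\theta,H}G_t-\Gamma(\theta)|\le Ce^{-c\kappa t}d(\theta,H)+Ce^{-ct}. \tag{5.1}
$$

*Proof.* We use the maximal coupling theorem [21]. Two Markov chains on a Polish space with the same kernel can be coupled so that, for every $t$, the probability that they differ at some time $s\ge t$ is the total variation distance between their laws at time $t$.

Couple the data in this way with a stationary copy $(\tilde Z_t)$, extended to negative times. Then $\mathbb P(Z_t\ne\tilde Z_t)\le Ce^{-ct}$. Build the stationary frozen run on $(\tilde Z_t)$, using the same coins for $t\ge1$, independent of both data sequences. Put

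$$
X_t=\mathbb E\|h_t-\tilde h_t\|,\qquad Y_t=\mathbb E|w_t-\tilde w_t|,\qquad \Sigma_t=\Sigma(S_t,\tilde S_t).
$$

The update rules and (4.1) give

$$
\begin{aligned}
X_t&\le(1-c\kappa)X_{t-1}+C\kappa e^{-ct},\\
Y_t&\le(1-\kappa)Y_{t-1}+C\kappa(X_{t-1}+X_t),\\
\mathbb E\Sigma_t&\le(1-\kappa+\kappa\rho)\,\mathbb E\Sigma_{t-1}+C\kappa(X_{t-1}+e^{-ct}).
\end{aligned}
$$

Write $d=d(\theta,H)$. Lemma 5.1(b) gives $X_0+Y_0\le Cd$, and $\kappa\le d$. Three applications of Lemma A.1 yield

$$
X_t+Y_t\le Ce^{-c\kappa t}d,\qquad \mathbb E\Sigma_t\le Ce^{-c\kappa t}.
$$

Since $\mathbb EI_t=\kappa$ and $I_t$ is independent of the factors it multiplies,

$$
\mathbb E|G_t-\tilde G_t|\le C(X_{t-1}+X_t+Y_{t-1}+e^{-ct})+C\,\mathbb E\big[\Sigma_{t-1}|\tilde\lambda_{t-1/2}-\tilde w_{t-1}|\big].
$$

As $\Sigma_{t-1}\le C$, Cauchy–Schwarz and Lemma 5.1(b) bound the last term by $C(\mathbb E\Sigma_{t-1})^{1/2}\sqrt\kappa$. Finally, $\sqrt\kappa\le d$ and $\mathbb E\tilde G_t=\Gamma(\theta)$. ∎

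We may therefore define

$$
U(\theta,H)=\kappa\sum_{t\ge1}\big(\mathbb E_{\theta,H}G_t-\Gamma(\theta)\big).
$$

By the Markov property, $U$ solves the $K$-step Poisson equation for every $K\ge1$:

$$
U(\theta,H)-\mathbb E_{\theta,H}U(\theta,H_K)=\kappa\sum_{t=1}^K\big(\mathbb E_{\theta,H}G_t-\Gamma(\theta)\big). \tag{5.2}
$$

**Lemma 5.3.** We have $|U(\theta,H)|\le Cd(\theta,H)$. If $H$ and $\tilde H$ are $\delta$-close and $|\theta-\tilde\theta|\le\delta$, then

$$
d(\tilde\theta,\tilde H)\le d(\theta,H)+C\delta,\qquad |U(\theta,H)-U(\tilde\theta,\tilde H)|\le C\sqrt{\delta\,(d(\theta,H)+\delta)} .
$$

*Proof.* Summing (5.1) gives $|U|\le C(d+\kappa)\le Cd$. The bound on $d(\tilde\theta,\tilde H)$ holds because $h^*$ is Lipschitz.

By Lemma 5.1(a), $|\mathbb E_{\theta,H}G_t-\mathbb E_{\tilde\theta,\tilde H}G_t|\le C\delta$ for every $t$. Letting $t\to\infty$ gives the same bound for $|\Gamma(\theta)-\Gamma(\tilde\theta)|$. The $t$-th terms of the two series thus differ by at most $C\delta$. By (5.1), they also differ by at most $Ce^{-c\kappa t}(d+\delta)+Ce^{-ct}$. Taking the geometric mean of the two bounds and summing,

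$$
|U(\theta,H)-U(\tilde\theta,\tilde H)|\le C\sqrt\delta\,\big(\sqrt{d+\delta}+\kappa\big).
$$

The claim follows because $\kappa\le\kappa^{1/4}\le\sqrt d$. ∎

### 5.3 Evolution over one block

By Lemma 5.1(b), there is a constant $K_0\ge1$ such that $K=\lceil K_0/\kappa\rceil$ satisfies

$$
1\le\kappa K\le C,\qquad \mathbb E_{\theta,H}\,d(\theta,H_K)^2\le\tfrac18d(\theta,H)^2+C\kappa . \tag{5.3}
$$

Divide training into blocks of $K$ steps. Fix one block, condition on everything before it, and relabel its steps $1,\dots,K$. Write

$$
\theta=\theta_1,\quad H=H_0,\quad \gamma=\eta_1/\kappa,\quad v=\nabla L_\kappa(\theta),\quad d=d(\theta,H),\quad \Delta=|v|+d .
$$

Primes denote the same quantities at the start of the next block. Bars denote the frozen run from $(\theta,H)$ with the same data and coins. For now we assume only that $\gamma\le1$. Let

$$
N=\sum_{t=1}^KI_t,\qquad \delta=\max_{t\le K+1}|\theta_t-\theta| .
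$$

For each fixed $a>0$, the moment $\mathbb Ee^{aN}\le\exp(\kappa K(e^a-1))$ is bounded independently of $\kappa$.

**Lemma 5.4.** We have $\mathbb E\delta^2\le C\gamma^2\Delta^2$.

*Proof.* Let $M=\max_{k\le K}|\sum_{t\le k}\bar G_t|$. Decompose

$$
\bar G_t=\nabla L_0(\theta)+\phi(Z_t)+\big[g(\theta,\bar h_{t-1},Z_t)-g(\theta,h^*,Z_t)\big]+\bar q_t,
$$

where $\phi=g(\theta,h^*,\cdot)-\nabla L_0(\theta)$ has $\pi$-mean zero by (4.5). We bound the contribution of each term to the $L^2$ norm of $M$, conditionally on the coins.

- The first contributes at most $K(|v|+C\sqrt\kappa)$, by Proposition 3.1.
- For the second, $\hat\phi=\sum_{k\ge0}P^k\phi$ is bounded by $C$. The partial sums of $\phi(Z_t)$ differ by at most $C$ from the martingale $\sum_t(\hat\phi(Z_t)-P\hat\phi(Z_{t-1}))$. Doob's inequality gives a contribution of at most $C\sqrt K\le Cd/\kappa$.
- The third contributes at most $CKd$, by Lemma 4.1(c).
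- Given the coins, $\bar w_{t-1}$ is either $w_0$ or $\bar\lambda_{s-1/2}$ for a fixed $s$. By Lemma 4.1(c), each of the $N$ replays has $L^2$ norm at most $Cd/\kappa$.

Hence $\mathbb E[M^2\mid I_1,\dots,I_K]\le C(1+N)^2\Delta^2/\kappa^2$.

The learning rates are nonincreasing, so summation by parts gives $|\sum_{t\le k}\eta_t\bar G_t|\le\eta_1M$. By Lemma 5.1(a), the quantity $\delta_t=\max_{s\le t}|\theta_s-\theta|$ satisfies

$$
\delta_{t+1}\le\eta_1M+C\eta_1\sum_{s\le t}(1+I_s/\kappa)\,\delta_s .
$$

The discrete Grönwall inequality gives
$$\delta\le\eta_1M\exp\big(C\eta_1(K+N/\kappa)\big)\le\eta_1Me^{C(1+N)} .$$
Square this bound and take expectations, first given the coins. ∎

### 5.4 The final steps

*Proof of Theorem 3.6.* We keep the notation of Section 5.3.

**Step 1: the mean displacement.** Write

$$
\theta'-\theta=-\eta_1\sum_{t=1}^K\bar G_t-\eta_1\sum_{t=1}^K(G_t-\bar G_t)+\sum_{t=1}^K(\eta_1-\eta_t)G_t .
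$$

By (5.2), the first term has mean
$$-\eta_1K\,\Gamma(\theta)-\gamma U(\theta,H)+\gamma\,\mathbb EU(\theta,\bar H_K).$$
By Lemmas 5.1(a) and 5.4, the second has expected norm at most $C\gamma\,\mathbb E[(1+N)\delta]\le C\gamma^2\Delta$. Since $\mathbb E|G_t|\le C$, the third has expected norm at most $CK(\eta_1-\eta_{K+1})\le C(\gamma-\gamma')$.

Now use the smoothness of $L_\kappa$, the bounds $|v|\le C$ and $\gamma\le\eta_1K\le C\gamma$, and the inequality $\langle v,\Gamma(\theta)\rangle\ge\frac12|v|^2-\frac12\beta_R^2$. They give

$$
\begin{aligned}
\mathbb EL_\kappa(\theta')\le{}&L_\kappa(\theta)-\frac\gamma2|v|^2-\gamma\langle v,U(\theta,H)\rangle+\gamma\,\mathbb E\langle v,U(\theta,\bar H_K)\rangle\\
&+C\big(\gamma^2\Delta^2+\gamma\beta_R^2+\gamma-\gamma'\big).
\end{aligned} \tag{5.4}
$$

**Step 2: returning from the frozen run.** Put $\bar d=d(\theta,\bar H_K)$, $\bar U=U(\theta,\bar H_K)$ and $U'=U(\theta',H')$. By (5.3), $\mathbb E\bar d^2\le C\Delta^2$. The states $H'$ and $\bar H_K$ are $C\delta$-close, so Lemma 5.3 gives

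$$
d'\le\bar d+C\delta,\qquad |U'|\le C(\bar d+\delta),\qquad |\bar U-U'|\le C\sqrt{\delta(\bar d+\delta)} . \tag{5.5}
$$

We also have $|U'|\le C$ and $|v-v'|\le C\delta$. Decompose

$$
\gamma\langle v,\bar U\rangle-\gamma'\langle v',U'\rangle=\gamma\langle v,\bar U-U'\rangle+\gamma\langle v-v',U'\rangle+(\gamma-\gamma')\langle v',U'\rangle .
$$

By (5.5), Lemma 5.4 and Cauchy–Schwarz, the expectation of the right side is at most

$$
C\gamma^{3/2}|v|\Delta+C\gamma^2\Delta^2+C(\gamma-\gamma')\le\frac\gamma4|v|^2+C\gamma^2\Delta^2+C(\gamma-\gamma').
$$

Define $V=L_\kappa(\theta)-\gamma\langle v,U(\theta,H)\rangle$. Combining the last bound with (5.4), and combining (5.3) with (5.5) and Lemma 5.4, we find a constant $C_2\ge1$ such that

$$
\begin{aligned}
\mathbb EV'&\le V-\frac\gamma4|v|^2+C_2\gamma^2(|v|^2+d^2)+C_2(\gamma\beta_R^2+\gamma-\gamma'),\\
\mathbb E\,d'^2&\le\frac14d^2+C_2\kappa+C_2\gamma^2(|v|^2+d^2).
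\end{aligned}
$$

**Step 3: descent.** Set $c_0=1/(16C_2)$ and $W=V+4C_2\gamma^2d^2$. For $\gamma'\le\gamma\le c_0$ we have
$$C_2\gamma^2+4C_2^2\gamma^4\le2C_2\gamma^2\le\gamma/8 .$$
The two inequalities of Step 2 therefore imply

$$
\mathbb EW'\le W-\frac\gamma8|v|^2-\gamma^2d^2+C\big(\gamma^2\kappa+\gamma\beta_R^2+\gamma-\gamma'\big). \tag{5.6}
$$

Within the block, Lemma 5.4 gives

$$
\sum_{t=1}^K\eta_t\,\mathbb E|\nabla L_\kappa(\theta_t)|^2\le C\gamma\,(|v|^2+\mathbb E\delta^2)\le C(\gamma|v|^2+\gamma^2d^2). \tag{5.7}
$$

**Step 4: summation.** Restore the original time index. Block $i$ has $\gamma_i=\eta_{iK+1}/\kappa$, for $0\le i<\lceil T/K\rceil$. Take full expectations in (5.6) and (5.7), and sum over these blocks. Since $|W-L_\kappa(\theta)|\le C$ and $L_\kappa\ge0$,

$$
\sum_{t=1}^T\eta_t\,\mathbb E|\nabla L_\kappa(\theta_t)|^2\le C\Big(1+L_\kappa(\theta_1)+\sum_i\big(\gamma_i^2\kappa+\gamma_i\beta_R^2\big)\Big).
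$$

The term $i=0$ is at most $C$. For $i\ge1$, use $1/\kappa\le K$ and monotonicity: $\gamma_i$ and $\gamma_i^2\kappa$ are at most the sums of $\eta_t$ and of $\eta_t^2$ over block $i-1$, respectively. These blocks lie in $\{1,\dots,T\}$, which proves (3.2). ∎

*Proof of Corollary 3.7.* Part (i) follows by substitution, since $\beta_R=0$.

For (ii), apply Theorem 3.6 from a time at which $\eta_t\le c_0\kappa$. It gives $\sum\eta_t|\nabla L_\kappa(\theta_t)|^2<\infty$ almost surely, so the gradient norm has lower limit zero. Its increments are at most $C\eta_t/\kappa$. Each sufficiently late passage from below a level $a>0$ to above $2a$ therefore adds at least $c\kappa a^3$ to the convergent sum. There are finitely many such passages, and the gradient tends to zero.

For an unclipped network and an integer $n$, choose a clipping map that is the identity on the ball of radius $n+1$. On the event $\sup_t|\theta_t|\le n$, the clipped and unclipped runs coincide, as do the gradients of their objectives along the run. Take the union over $n$. ∎

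## 6 Proof of Non-Convergence of Local Rules

In the construction, a rare sample shifts the running mean, and the following samples pay for the shift. Their errors have faded by the time the next rare sample arrives, so they almost never reach the weight that caused them.

### 6.1 The model and its gradient

Let the $Z_t$ be independent Bernoulli$(p)$ variables, where $p$ will be small. Set

$$
s(\theta)=\frac{2+\tanh\theta}{10}\in[0.1,0.3],\qquad x=\big(1+z\,s(\theta),\ -1+z\,s(\theta)\big),
$$

and normalize $x$ by (1.1). Thus $f=(zs,\,1+zs^2)$ and $\sigma_0=\sqrt{1+\epsilon}$. Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,p^2]$ and $\chi'=1$ on $[2p^2,\infty)$. The loss is

$$
\ell=(1-z)\,\sigma_0\,\chi(-\mathrm{av}(y))+\frac z{10}\log\cosh\theta .
$$

The second term bypasses the normalization layer and is differentiated exactly. Assumption 2.2 holds on $\mathcal M=\{0\le\mu\le0.3,\ 1+\mu^2\le\nu\le1.09\}$, with $\partial_mf=0$.

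At the random fixed point, $(\mu_{t-1},\nu_{t-1})=(su,\,1+s^2u)$, where
$$u=\kappa\sum_{k\ge1}(1-\kappa)^{k-1}Z_{t-k}.$$
The population statistics have the same form with $u=p$. In both cases $u\in[0,1]$, $\mathbb Eu=p$, and $u$ is independent of $Z_t$. Hence both $L=L_\kappa$ and $L=L_0$ can be written as

$$
L(\theta)=(1-p)\,\sigma_0\,\mathbb E\chi\big(\psi(s(\theta),u)\big)+\frac p{10}\log\cosh\theta,\qquad \psi(s,u)=\frac{su}{\sqrt{\sigma_0^2+s^2u(1-u)}} .
$$

Direct calculation gives

$$
\sigma_0\,\partial_s\psi=u\Big(1+\frac{s^2u(1-u)}{\sigma_0^2}\Big)^{-3/2}\in[0.87u,\ u],\qquad \psi\ge\frac u{20\sigma_0}.
$$

Thus $\chi'(\psi)=1$ when $u\ge40\sigma_0p^2$, and always $u-40\sigma_0p^2\le u\,\chi'(\psi)\le u$. For sufficiently small $p$, it follows that

$$
\nabla L(\theta)=\frac p{10}\big(\alpha(\theta)\,\mathrm{sech}^2\theta+\tanh\theta\big),\qquad 0.85\le\alpha(\theta)\le1 .
$$

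Let $\theta_\circ=\operatorname{artanh}(0.1)$. Then

$$
\sup_\theta|\nabla L(\theta)|\le1.25\,\frac p{10},\qquad \nabla L(\theta)\ge0.74\,\frac p{10}\quad\text{for }|\theta|\le\theta_\circ . \tag{6.1}
$$

### 6.2 The training dynamics

*Proof of Theorem 3.4.* The input $x_t$ depends on $\theta_t$ only when $Z_t=1$. Training therefore reads

$$
\theta_{t+1}=\theta_t-\frac{\eta_tZ_t}{10}\Big(\tanh\theta_t+(x'_{t,1}+x'_{t,2})\,\mathrm{sech}^2\theta_t\Big). \tag{6.2}
$$

Let $n=\lceil2\kappa^{-1}\log(1/p)\rceil$, and extend the data independently to all $t\in\mathbb Z$. If $Z_t=1$, then $y_t'=0$. If $Z_t=Z_{t-1}=\dots=Z_{t-n}=0$, then
$$-\mathrm{av}(y_t)\le\mu_{t-1}\le(1-\kappa)^n\le p^2,$$
and again $y'_t=0$. Hence $|y'_t|\le\sigma_0\sum_{j=1}^nZ_{t-j}$. By (3.1),

$$
|x'_{t,1}+x'_{t,2}|\le\xi_t:=\sum_{j\ge1}\varpi_jZ_{t-j},\qquad\text{where }\varpi_j\ge0,\quad\sum_j\varpi_j=2\sigma_0n\sum_k\omega_k .
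$$

Since $pn\to0$ as $p\to0$, we can fix $p$ so that (6.1) holds and $\mathbb E\xi_t\le0.05$.

Put $Y_t=Z_t(0.1-\xi_t)$. As $\xi_t$ is independent of $Z_t$, the mean $\mathbb EY_t$ is a constant of at least $0.05p$. We claim that $\sum_t\eta_t(Y_t-\mathbb EY_t)$ converges almost surely. The series $\sum\eta_t(Z_t-p)$ is an $L^2$-bounded martingale. For each $j\ge1$,

$$
\sum_t\eta_t(Z_tZ_{t-j}-p^2)=\sum_t\eta_t(Z_t-p)Z_{t-j}+p\sum_t\eta_t(Z_{t-j}-p)
$$

is a sum of two $L^2$-bounded martingales, each in its own filtration. By Doob's inequality, their suprema have expectations bounded uniformly in $j$. Since $(\varpi_j)$ is summable, dominated convergence proves the claim.

Whenever $\theta_t>\theta_\circ$, (6.2) gives $\theta_{t+1}-\theta_t\le-\eta_tY_t/10$. By the claim, $\sum\eta_tY_t=+\infty$, so every excursion above $\theta_\circ$ ends. The increments in (6.2) are $O(\eta_t)$, so late excursions start within $o(1)$ of $\theta_\circ$. During such an excursion, the iterate rises by at most the oscillation of a tail of the convergent series, which is also $o(1)$. Hence $\limsup\theta_t\le\theta_\circ$.

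The same argument applies to $-\theta_t$. Thus $\limsup|\theta_t|\le\theta_\circ$ almost surely, and (6.1) completes the proof. ∎

**Remark 6.1.** Online Normalization also divides each sample's output by its root mean square. If this step is inserted before the loss, the proof still applies. Drop the factor $\sigma_0$ from $\ell$ and use $\psi=su/\sqrt{1+s^2u^2}$, which satisfies $\partial_s\psi\in[0.87u,u]$ and $\psi\ge u/20$. The errors $y_t'$ remain bounded independently of $p$ and vanish on the same events.

## Appendix A: Recursive Inequality

**Lemma A.1.** Let $a,\kappa\in(0,1]$ and $M_1,M_2\ge0$. Suppose that the nonnegative numbers $X_t$ satisfy

$$
X_t\le(1-a\kappa)X_{t-1}+\kappa\big(M_1e^{-a\kappa t}+M_2e^{-at}\big).
$$

Then $X_t\le C_a\,e^{-a\kappa t/2}(X_0+M_1+\kappa M_2)$, where $C_a$ depends only on $a$.

*Proof.* Iteration gives

$$
X_t\le e^{-a\kappa t}(X_0+\kappa tM_1)+\kappa M_2\sum_{s=1}^te^{-a\kappa(t-s)/2}e^{-as}.
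$$

We have $\kappa t\,e^{-a\kappa t/2}\le2/a$, and the last sum is at most $e^{-a\kappa t/2}\sum_{s\ge1}e^{-as/2}$. ∎
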